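\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf On a Short Derivation of the Coverage Probability and Expected
Length of Bootstrap Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval is judged by how often it covers the parameter and by
how long it is. Wang, Yu and Zhang (2024) determined both quantities exactly
for the parametric bootstrap interval of a normal mean, with the sample size
and the number of bootstrap samples held fixed. In this paper, we derive both
parts of their theorem from one elementary identity for ranks. The constant
function gives the coverage probability and the identity function gives the
expected length. The proof does not use the distribution function or density
of an order statistic, and it evaluates no integral. A truncation extends it
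to estimators without a mean. We also prove their theorem on the median, and
find that its symmetry condition is not needed.
\end{abstract}

\section{Introduction}

The bootstrap of Efron (1979) recomputes an estimator on $m$ simulated
samples, and two order statistics of the $m$ values serve as confidence
limits. What are the coverage probability and expected length of this
interval when neither $m$ nor the sample size $n$ is large? For a normal mean
and any estimator with a symmetric location-scale density, the answer is
Theorem 1 of Wang, Yu and Zhang (2024), hereafter WYZ. Our goal is a simpler
proof of that theorem. (Comparisons refer to the arXiv text; we have not
examined the related journal article, Wang, Yu and Zhang, 2025.)

WYZ make two separate calculations. For the coverage probability, they
condition on the estimator, insert the cumulative distribution function (CDF)
of an order statistic, change variables and add up beta integrals. For the
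expected length, they condition again, insert the probability density
function (PDF) of an order statistic and reduce a double integral.

A shorter route to the coverage probability is classical: the rank of one
among several independent and identically distributed (i.i.d.) continuous
variables is uniform. This is the principle of Monte Carlo tests (Dwass,
1957; Barnard, 1963). For intervals based on finitely many simulations, see
Buckland (1984), Hall (1986) and Huang (2026). Once the variables are
suitably centered, the coverage formula is also the error-free case of
Theorem 1 in Paul and Kuchibhotla (2026). The expected length would then be
taken from the formula for the mean of an order statistic (David and
Nagaraja, 2003, Chapter 3), which rests on a separate derivation of the PDF.

This paper removes that second derivation. If the value of the variable is
carried along in the rank argument, the line that gives the coverage
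probability gives the expected length as well. The identity we use is not
new. It goes back in spirit to the billiard table of Bayes (1763), it is the
exact form of the usual counting heuristic for the PDF of an order statistic,
and it is familiar from scores in rank tests (H\'ajek and \v{S}id\'ak, 1967).
Nor do we claim to shorten the classical argument for coverage alone. The
contribution is a proof of the whole theorem, from first principles, at
nearly the cost of that argument.

Section 2 states the identity. Section 3 applies it to the main theorem of
WYZ, and Section 4 to their theorem on the median. Section 5 compares the
proofs. The proofs themselves are collected in the Appendix and rely on none
of the works cited.

\section{One identity for both coverage probability and expected length}

Write $p_B(x,k,p)$ and $F_B(x,k,p)$ for the probability mass function and CDF
of the binomial distribution $Bino(k,p)$, and $I(A)$ for the indicator of an
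event $A$. For a CDF $F$, let $F^{-1}(z)=\inf\{x:F(x)\geq z\}$, $0<z<1$.

\begin{lem}\label{lem}
Let $X_1,\ldots,X_k$ be i.i.d. with a continuous CDF $F$, order statistics
$X_{(1)}<\cdots<X_{(k)}$ and ranks $R_1,\ldots,R_k$. If
$E|g(X_1)|<\infty$, then for $1\leq j\leq k$,
\begin{equation}\label{key}
E[g(X_{(j)})]=k\,E[g(X_1)I(R_1=j)]
=k\int_0^1 g(F^{-1}(z))\,p_B(j-1,k-1,z)\,dz.
\end{equation}
\end{lem}

For $g=1$, the first equality says that each rank has probability $1/k$.

Throughout, $m\geq1$ and $0<\alpha<1$. The limits of a bootstrap interval of
nominal level $1-\alpha$ are the bootstrap estimates of ranks
\[
m_l=\lfloor m\alpha/2\rfloor+1\quad\mbox{and}\quad m_u=m+1-m_l.
\]
Since the integer $2\lfloor m\alpha/2\rfloor$ is less than $m$, we have
$m_l\leq m_u$. The coverage probability $Cover$ and the expected length $EL$
are taken over both the data and the resampling, and $EL=+\infty$ is allowed.

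\section{The parametric bootstrap interval for a normal mean based on a
symmetric estimator $Q$}

Let $y_1,\ldots,y_n$ be i.i.d. $N(\mu,\sigma^2)$ with $\sigma$ known. Suppose
that, for every $\mu$, the estimator $Q=Q(y_1,\ldots,y_n)$ has the PDF
\begin{equation}\label{form}
\frac1\sigma f\Big(\frac{q-\mu}{\sigma}\Big),
\end{equation}
where $f$ is an even PDF with CDF $F$. The sample mean and the sample median
are of this type. So is $\bar y+\sigma^2/(y_1-y_2)$, which has no mean.

The interval is formed in three steps. i) Compute $Q$ from the data. ii)
Given $Q$, draw $m$ independent samples of size $n$ from $N(Q,\sigma^2)$ and
apply the estimator to each, obtaining $Q_1^B,\ldots,Q_m^B$. iii) Report
$C_Q=[Q^B_{(m_l)},Q^B_{(m_u)}]$.

\begin{thm}[WYZ, Theorem 1]\label{main}
Under (\ref{form}), for all $\mu$, $\sigma$, $n$, $m$ and $\alpha$,
\begin{equation}\label{cover}
Cover_{C_Q}(\mu)=\frac{m_u-m_l}{m+1}
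\end{equation}
and
\begin{equation}\label{length}
EL_{C_Q}(\mu)=m\sigma\int_0^1F^{-1}(z)
[p_B(m_u-1,m-1,z)-p_B(m_l-1,m-1,z)]\,dz.
\end{equation}
\end{thm}

The reason is that, seen from $Q$, the true mean is one more bootstrap
estimate: the $m+1$ differences $\mu-Q,Q_1^B-Q,\ldots,Q_m^B-Q$ are i.i.d.
Then (\ref{cover}) comes from Lemma~\ref{lem} with $k=m+1$ and $g(x)=1$, and
(\ref{length}) from Lemma~\ref{lem} with $k=m$ and $g(x)=x$.

\section{The percentile bootstrap interval for the median of a continuous
population}

Now let $y_1,\ldots,y_n$ be i.i.d. with any continuous CDF $F$, let
$F(\mu)=0.5$, and let $n=2a-1$ be odd. i) Draw $m$ independent samples of
size $n$ from the data with replacement. ii) Compute their medians
$Med_1^B,\ldots,Med_m^B$. iii) Report
$C_{pM}=[Med^B_{(m_l)},Med^B_{(m_u)}]$. For $i=0,\ldots,n$, put
\[
h_i=F_B\Big(a-1,n,\frac{n-i}{n}\Big),\qquad
w_i=F_B(m_u-1,m,h_i)-F_B(m_l-1,m,h_i).
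\]

\begin{thm}\label{median}
With the convention $0\cdot\infty=0$,
\begin{equation}\label{cover-med}
Cover_{C_{pM}}(F)=\sum_{i=0}^n w_i\,p_B(i,n,0.5)
\end{equation}
and
\begin{equation}\label{length-med}
EL_{C_{pM}}(F)=n\sum_{i=1}^{n-1}w_i\int_0^1F^{-1}(z)
[p_B(i,n-1,z)-p_B(i-1,n-1,z)]\,dz.
\end{equation}
\end{thm}

This is Theorem 2 of WYZ, where $F$ is required to have a symmetric PDF. Both
formulas express one fact: the interval contains the gap
$(y_{(i)},y_{(i+1)})$ with probability $w_i$, independently of the data. That
the rank of a bootstrap median has a distribution free of the data is known
from Maritz and Jarrett (1978) and Efron (1979). Schultzberg and Ankargren
(2022) use the same idea for the Poisson bootstrap. Theorem~\ref{median}
plays no part in the proof of Theorem~\ref{main}.

\section{Discussion}

The following steps in the original proof of Theorem~\ref{main} are no longer
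needed: i) the CDF of an order statistic and the general coverage formula
built on it; ii) the reduction to $\mu=0$; iii) the beta integrals; iv) the
PDF of an order statistic; v) the outer integration over $Q$, in both parts.
A proof that combines the classical rank argument with the textbook mean of
an order statistic still needs iv), and hence the differentiation of a
binomial tail or a limiting count. Here all five are replaced by the remark
that exactly one observation has rank $j$.

The calculation in WYZ subtracts the expectations of the two confidence
limits, which presumes that they exist. Condition (\ref{form}) does not
guarantee this. The last paragraph of our proof settles the point, and it can
be skipped for any estimator with a finite mean.

The proof also shows what each condition does. Normality is used only through
(\ref{form}), so the theorem holds in any location model with such an
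estimator. The evenness of $f$ gives $\mu-Q$ the distribution of $Q-\mu$.
Finally, (\ref{cover}) equals $1-2m_l/(m+1)$, which is $1-\alpha$ exactly
when $(m+1)\alpha/2$ is an integer. For example, the nominal 90\% interval
has coverage $89/101$ for $m=100$ but $90/100$ for $m=99$. Thus the
undercoverage of $C_Q$ reported by WYZ comes from the choice of ranks, in
line with the role of multiples of $1/(m+1)$ in Hall (1986).

\section{APPENDIX}

\noindent{\it Proof of Lemma~\ref{lem}.}
Ties have probability zero, so exactly one observation has rank $j$ and
\[
g(X_{(j)})=\sum_{i=1}^k g(X_i)I(R_i=j).
\]
The $k$ terms have the same distribution, which gives the first equality.
Given $X_1=x$, the number $R_1-1$ of observations below $x$ follows
$Bino(k-1,F(x))$. The second equality follows because $X_1$ is distributed as
$F^{-1}(U)$ for $U$ uniform on $(0,1)$, and $F(F^{-1}(z))=z$. \done

\noindent{\it Proof of Theorem~\ref{main}.}
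Let $X_0=(\mu-Q)/\sigma$ and $X_j=(Q_j^B-Q)/\sigma$ for $j=1,\ldots,m$. By
(\ref{form}), $X_1,\ldots,X_m$ are i.i.d. with PDF $f$ given any value of
$Q$, and $X_0$ has PDF $f$ because $f$ is even. So $X_0,X_1,\ldots,X_m$ are
i.i.d. With $X_{(j)}$ denoting the order statistics of $X_1,\ldots,X_m$,
\[
\mu=Q+\sigma X_0,\qquad C_Q=[Q+\sigma X_{(m_l)},\,Q+\sigma X_{(m_u)}].
\]
Apart from ties, $C_Q$ covers $\mu$ exactly when the rank of $X_0$ among all
$m+1$ variables is one of $m_l+1,\ldots,m_u$. Each rank has probability
$1/(m+1)$ by (\ref{key}) with $g=1$, and (\ref{cover}) follows. The length of
$C_Q$ is $\sigma(X_{(m_u)}-X_{(m_l)})$, so (\ref{key}) with $k=m$ and
$g(x)=x$ gives (\ref{length}) if $E|X_1|<\infty$.

Without a moment condition, use $g_c(x)=\max\{-c,\min\{x,c\}\}$, $c>0$, in
(\ref{key}):
\[
E[g_c(X_{(m_u)})-g_c(X_{(m_l)})]=m\int_0^1 g_c(F^{-1}(z))D(z)\,dz,
\]
where $D(z)$ is the difference in brackets in (\ref{length}). As
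$m_l+m_u=m+1$,
\[
D(z)=\binom{m-1}{m_l-1}\{z(1-z)\}^{m_l-1}\{z^{m_u-m_l}-(1-z)^{m_u-m_l}\}.
\]
Hence $D(z)$ and $F^{-1}(z)$ are both nonpositive for $z<0.5$ and both
nonnegative for $z>0.5$, and the integrand on the right is nonnegative and
nondecreasing in $c$. So is the variable on the left, which is the length of
$[X_{(m_l)},X_{(m_u)}]\cap[-c,c]$. Monotone convergence as $c\to\infty$ gives
(\ref{length}), finite or not. \done

\noindent{\it Proof of Theorem~\ref{median}.}
Resample by drawing ranks uniformly from $\{1,\ldots,n\}$, independently of
the data. Then $Med_j^B=y_{(J_j)}$, where $J_j$ is the median of the $j$th
set of $n$ ranks. We have $J_j\leq i$ exactly when at most $a-1$ of these
ranks exceed $i$, so $P(J_j\leq i)=h_i$.

Set $y_{(0)}=-\infty$ and $y_{(n+1)}=+\infty$. The gap $(y_{(i)},y_{(i+1)})$
lies inside $C_{pM}$ on the event
\[
A_i=\{m_l\leq\#\{j:J_j\leq i\}\leq m_u-1\},
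\]
and is disjoint from $C_{pM}$ otherwise. This event is independent of the
data and has probability $w_i$. Almost surely $\mu$ lies in a gap, namely the
$i$th when exactly $i$ observations are below $\mu$. This has probability
$p_B(i,n,0.5)$, which proves (\ref{cover-med}). Adding the lengths of the
included gaps gives
\[
EL_{C_{pM}}(F)=\sum_{i=1}^{n-1}w_i\,E[y_{(i+1)}-y_{(i)}],
\]
and (\ref{key}) with $k=n$ and $g(x)=x$ proves (\ref{length-med}) if
$E|y_1|<\infty$.

In general, fix $1\leq i\leq n-1$ and let $b=F^{-1}(i/n)$. The difference in
brackets in (\ref{length-med}) is
\[
D_i(z)=\binom ni z^{i-1}(1-z)^{n-1-i}\Big(z-\frac in\Big),
\]
so $(F^{-1}(z)-b)D_i(z)\geq0$. Apply (\ref{key}) to $g_c(x-b)$ and let
$c\to\infty$ as above to get
\[
E[y_{(i+1)}-y_{(i)}]=n\int_0^1(F^{-1}(z)-b)D_i(z)\,dz.
\]
The constant $b$ drops out because $\int_0^1D_i(z)\,dz=0$, by (\ref{key})
with $g=1$. \done

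\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Barnard, G. A. (1963). Discussion of ``The Spectral Analysis of Point
Processes'' by M. S. Bartlett, \textit{Journal of the Royal Statistical
Society B}, 25, 294.

\item Bayes, T. (1763). ``An Essay towards Solving a Problem in the Doctrine
of Chances,'' \textit{Philosophical Transactions of the Royal Society of
London}, 53, 370--418.

\item Buckland, S. T. (1984). ``Monte Carlo Confidence Intervals,''
\textit{Biometrics}, 40, 811--817.

\item David, H. A., and Nagaraja, H. N. (2003). \textit{Order Statistics},
3rd ed., Wiley.

\item Dwass, M. (1957). ``Modified Randomization Tests for Nonparametric
Hypotheses,'' \textit{Annals of Mathematical Statistics}, 28, 181--187.

\item Efron, B. (1979). ``Bootstrap Methods: Another Look at the Jackknife,''
\textit{Annals of Statistics}, 7, 1--26.

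\item H\'ajek, J., and \v{S}id\'ak, Z. (1967). \textit{Theory of Rank Tests},
Academic Press.

\item Hall, P. (1986). ``On the Number of Bootstrap Simulations Required to
Construct a Confidence Interval,'' \textit{Annals of Statistics}, 14,
1453--1462.

\item Huang, K. H. (2026). ``Data Augmented Bootstrap: Unifying Confidence
Interval Construction by Approximate Invariance,'' arXiv:2606.09049.

\item Maritz, J. S., and Jarrett, R. G. (1978). ``A Note on Estimating the
Variance of the Sample Median,'' \textit{Journal of the American Statistical
Association}, 73, 194--196.

\item Paul, M., and Kuchibhotla, A. K. (2026). ``On a Probability Inequality
for Order Statistics with Applications to Bootstrap, Conformal Prediction,
and More,'' arXiv:2604.15229.

\item Schultzberg, M., and Ankargren, S. (2022). ``Resampling-Free Bootstrap
Inference for Quantiles,'' arXiv:2202.10992.

\item Wang, W., Yu, C., and Zhang, Z. (2024). ``On the Assessment of
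Bootstrap Intervals for Samples of Fixed Size,'' arXiv:2402.09397.

\item Wang, W., Yu, C., and Zhang, Z. (2025). ``Finite-Sample Analytic
Properties of Percentile Bootstrap Intervals,'' \textit{Metrika}, 88,
1367--1393.

\end{list}

\end{document}
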